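# Optimal Consumption and Retirement Time under Law-Invariant Measures of the Largest Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor chooses consumption, a portfolio and a possibly randomized retirement time, and is penalized for her largest shortfall against a benchmark. We solve this problem for every monotone penalty that depends only on the joint law of the shortfalls incurred before and after retirement. The setting is a Black–Scholes market with zero interest, a replicable benchmark, constant wage and disutility of work, an exponential horizon and shortfalls of finite mean. The main theorem bounds lifetime utility by an explicit functional of the shortfall law and shows that the bound is attained for every law without gaps. It follows that every strategy is dominated by one in which marginal utility is reflected at a moving price of shortfall. An optimal strategy exists if the penalty is lower semicontinuous and grows at least linearly in the mean. For logarithmic utility without wages, the bound is the Shannon entropy of the largest loss plus a constant, and this holds in every continuous market with a numéraire portfolio.

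## 1. Introduction

An investor who follows a benchmark cares about how far she falls behind it during her life. Bo, Liao and Yu (2021) and Bo, Huang and Yu (2026) model this concern by charging for the running maximum of the shortfall. Bo, Huang and Zhang (2026) add voluntary retirement, with a price $\alpha$ per unit of shortfall before retirement and a price $\beta$ afterwards. Huang et al. (2026) study annuitization under a similar charge.

In all these models the risk measure is an expectation, so it does not distinguish frequent small shortfalls from rare large ones. Risk management uses value-at-risk, expected shortfall and other nonlinear functionals of the worst loss along a path (Farkas et al. 2021). These destroy dynamic programming, and some also destroy convexity.

For terminal wealth, the quantile method removes this obstacle: one finds the cheapest way to produce each law and then optimizes over laws (Dybvig 1988, He and Zhou 2011). This paper develops a counterpart for the largest shortfall when the investor also chooses a stopping time. Under the assumptions of Section 2, we obtain three results.

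First, we find the greatest lifetime utility compatible with a prescribed joint law of the pre- and post-retirement losses (Theorem 4.2). It is an integral of two explicit functions of the reciprocal hazard rates of that law and of the probability of a further loss after retirement. The formula is an upper bound for all laws with finite mean, and it is attained for those without gaps.

Second, every monotone law-invariant penalty, convex or not, leads to a deterministic problem (Theorem 4.3). It suffices to use strategies of the two-price linear model whose prices change when the loss sets a new record, together with a retirement lottery at such moments. Thus the two-price model contains the solution for every such penalty. Section 5.1 gives an explicit case in which the surplus needed for retirement depends on past losses.

Third, for a logarithmic investor without wages, the formula is an entropy (Theorem 5.2). This needs only continuous prices, a numéraire portfolio and an independent lifetime with positive density. The optimal shortfall law then depends on neither the market nor mortality.

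The closest work on nonlinear path risk is by Bayraktar and Young. Their 2007 paper minimizes the expectation of a function of lifetime minimum wealth under an exogenous consumption rule. Their 2008 paper optimizes consumption under one ruin probability constraint, and notes that the pathwise method of Basak and Shapiro (2001) is unavailable. Here the whole law is prescribed, and both consumption and retirement are chosen.

Several tools are borrowed. The parametrization in Section 3 follows Karatzas et al. (1986), and the retirement boundary is of the type found by Choi and Shim (2006) and Dybvig and Liu (2010). Our constructions adapt the transformations of Azéma and Yor (1979), which Obłój (2006) treats for locally integrable functions and Cherny and Obłój (2013) apply to drawdown constraints. Section 5.2 uses a form of Doob's maximal identity (Nikeghbali and Yor 2006), whose link with the numéraire portfolio appears in Kardaras (2010).

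Section 2 states the problem, Section 3 studies the two-price family, and Section 4 gives the main theorems. Section 5 contains two examples and Section 6 concludes. Proofs are in the Electronic Companion.

## 2. Problem Formulation

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional $\mathbb F$-Brownian motion $W$. We assume that $\mathcal F_0$ contains a uniform random variable, so the investor may randomize. The interest rate is zero. Risky returns are $\mu\,dt+\sigma\,dW_t$, where $\sigma$ is invertible and $\lambda:=\sigma^{-1}\mu\ne0$. Put $\xi:=|\lambda|^2/2$.

A strategy consists of a stopping time $\tau\in[0,\infty]$, a portfolio $\theta$ and a consumption rate $c\ge0$. Both processes are progressively measurable, and $c+|\theta|^2$ is a.s. locally integrable. Wealth and the benchmark satisfy
$$dV_t=\theta_t^\top(\mu\,dt+\sigma\,dW_t)+(r1_{\{t<\tau\}}-c_t)\,dt,\qquad dZ_t=(\theta^Z_t)^\top(\mu\,dt+\sigma\,dW_t),$$
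where $r>0$ is the wage and $\theta^Z$ is a given portfolio. This includes the zero benchmark, and the geometric benchmark of Bo, Huang and Zhang (2026) when its excess drift $\mu_X$ vanishes.

Let $x:=V_0-Z_0$. Define the relative gain, the largest relative loss and the surplus by
$$Q_t:=V_t-Z_t-x,\qquad D_t:=\sup_{t'\le t}(-Q_{t'}),\qquad X_t:=Q_t+D_t\ge0.$$
The largest shortfall is $A_t=(D_t-x)^+$. With $\vartheta:=\sigma^\top(\theta-\theta^Z)$,
$$dX_t=\vartheta_t^\top(dW_t+\lambda\,dt)+(r1_{\{t<\tau\}}-c_t)\,dt+dD_t,\qquad X_0=0,\tag{2.1}$$
and $D$ increases only when $X=0$.

The horizon $\zeta$ is exponential with rate $\rho>0$ and independent of $\mathcal F_\infty$. A strategy is *admissible* if $\mathbb E D_\zeta<\infty$. The losses incurred while working and while retired are
$$D^{\rm w}:=D_{\tau\wedge\zeta},\qquad D^{\rm r}:=D_\zeta-D_{\tau\wedge\zeta}.$$
Define $A^{\rm w},A^{\rm r}$ from $A$ in the same way. Then $(A^{\rm w},A^{\rm r})=\psi_x(D^{\rm w},D^{\rm r})$, where
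$$\psi_x(k,j):=\big((k-x)^+,\ (k+j-x)^+-(k-x)^+\big)$$
is continuous and coordinatewise nondecreasing.

With disutility of work $\ell>0$, lifetime utility is
$$J:=\mathbb E\int_0^\infty e^{-\rho t}U_t\,dt,\qquad U_t:=U(c_t)-\ell1_{\{t<\tau\}}.$$
Put $n:=\rho/\xi$. We assume the following.

**(A$_U$)** The function $U:(0,\infty)\to\mathbb R$ is $C^1$, strictly increasing and strictly concave, with $U'(0+)=\infty$ and $U'(\infty)=0$. We set $U(0):=U(0+)$. The inverse $I$ of $U'$ satisfies
$$\int_0^1y^nI(y)\,dy+\int_1^\infty I(y)\frac{dy}y<\infty .$$

This holds for $U=\log$, and for $U(c)=c^p/p$ with $0\neq p<1$ and $\rho>\xi p/(1-p)$. By Lemma EC.1, every admissible strategy has a well-defined $J\in[-\infty,\infty)$.

Let $\mathcal M$ be the set of laws on $\mathbb R_+^2$ with finite mean. Write $\Pi\preceq\Pi'$ if the two laws have a coordinatewise ordered coupling. A *penalty* is any $\preceq$-nondecreasing map $\mathcal R:\mathcal M\to(-\infty,\infty]$. The investor commits at time zero and solves
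$$v(x):=\sup_{\text{admissible strategies}}\big\{J-\mathcal R(\operatorname{Law}(A^{\rm w},A^{\rm r}))\big\}.\tag{2.2}$$
The criterion of Bo, Huang and Zhang (2026) is $\mathcal R=\alpha\mathbb EA^{\rm w}+\beta\mathbb EA^{\rm r}$. Infinite values of $\mathcal R$ encode constraints.

## 3. The Dual Problem with Two Shortfall Prices

### 3.1. The Two-Price Family

Let $\tilde U(y):=\sup_{c>0}\{U(c)-cy\}$, and define
$$N(y):=\frac1\xi\int_0^1z^{n-1}\tilde U(yz)\,dz,\quad m(y):=-N'(y)=\frac1\xi\int_0^1z^nI(yz)\,dz,\quad M(y):=\int_y^\infty m(z)\frac{dz}z .$$
By (A$_U$) and Fubini's theorem, these are finite. Both $m$ and $M$ decrease strictly from $\infty$ to $0$, and $N(\infty)=U(0)/\rho$. We use the convention $0\cdot\infty=0$.

Put $\hat y:=\ell/r$ and $\bar r:=r/(\rho+\xi)$. For a dual retirement threshold $\eta\in(0,\hat y]$ and $y>0$, set
$$N_\eta(y):=N(y)+\frac{y^{-n}}\xi\int_\eta^yz^{n-1}(rz-\ell)\,dz,$$
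$$m_\eta(y):=-N_\eta'(y)=m(y)-\bar r+\frac{n}{\xi}\,y^{-n-1}\int_0^\eta z^{n-1}(\ell-rz)\,dz .$$
The difference $m_\eta-m$ is strictly decreasing and equals $(\ell-r\eta)/(\xi\eta)\ge0$ at $y=\eta$. Hence $m_\eta$ has a unique zero $a^*(\eta)>\eta$.

For $a\ge\eta$, put
$$x_B:=\int_\eta^am_\eta(z)\frac{dz}z,\qquad B(\eta,a):=M(\eta)-x_B,$$
and let
$$\mathcal D:=\{(\eta,a):\ 0<\eta\le\hat y,\ \eta\le a\le a^*(\eta),\ B(\eta,a)\ge0\}.$$
On $\mathcal D$, define $b\in[\eta,\infty]$, $w_0$ and $w_1$ by
$$M(b)=B(\eta,a),\qquad w_0:=N_\eta(a),\qquad w_1:=N(b).$$
Finally, let $\mathcal P:=\{(\eta,a)\in\mathcal D:w_0\ge w_1\}$ and $\mathcal P^\circ:=\mathcal P\cap\{b<\infty\}$.

Here $a$ and $b$ are the prices of shortfall before and after retirement, and $x_B$ is the surplus at which the investor retires. The value functions of the retiree and the worker are given parametrically by
$$G_1\big(M(y)-M(b)\big)=N(y)\quad(0<y\le b),\qquad G_0\Big(\int_y^am_\eta(z)\frac{dz}z\Big)=N_\eta(y)\quad(\eta\le y\le a),$$
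with $G_0=G_1$ on $[x_B,\infty)$.

### 3.2. Structural Properties of the Family

Write $\mathcal HG:=-\xi(G')^2/G''+\tilde U(G')-\rho G$.

**Lemma 3.1.** *Let $(\eta,a)\in\mathcal D$.*

*(i) If $b>a$, then $w_0>w_1$. If $\eta=\hat y$, then $w_0\le w_1$.*

*(ii) If $(\eta,a)\in\mathcal P^\circ$, then $G_0$ and $G_1$ are increasing, concave and $C^1$, with $G_0\ge G_1$, $G_i(0)=w_i$, $G_0'(0)=a$ and $G_1'(0)=b$. On $(0,\infty)\setminus\{x_B\}$,*
$$\mathcal HG_1=0,\qquad \mathcal HG_0+rG_0'-\ell\le0.$$

With $h:=\eta/a$, define
$$\chi:=\frac{1-h^{n+1}}{1+nh^{n+1}},\qquad\hat\kappa:=\chi\,m_\eta(a),\qquad\hat\pi:=\frac{(n+1)h^n}{1+nh^{n+1}}\cdot\frac\eta b .$$
The weighted arithmetic–geometric mean inequality gives $\hat\pi\le1$, with equality exactly when $\eta=a$. Lemma 4.1 will show that, under constant prices, $\hat\kappa$ is the mean of $D^{\rm w}$ and $\hat\pi$ is the probability that $D^{\rm r}>0$.

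The two integrands of our formula are, for $\kappa\ge0$ and $\pi\in[0,1]$,
$$\Lambda(\kappa,\pi):=\inf_{(\eta,a)\in\mathcal P^\circ}\{a\kappa+w_0-\pi w_1\},\qquad\Gamma(\kappa):=\inf_{0<b<\infty}\{b\kappa+N(b)\}.\tag{3.1}$$
The diagonal points $\eta=a=b$ belong to $\mathcal P^\circ$, so $\Lambda(\kappa,1)=0$. For $U(c)=c^p/p$, we have $\Gamma(\kappa)=\big(\rho-\frac{\xi p}{1-p}\big)^{p-1}\kappa^p/p$.

The next lemma is the key structural fact. After mixing with immediate retirement, the family produces every pair $(\kappa,\pi)$ with $\pi<1$. Mixing is needed only where immediate retirement costs nothing.

**Lemma 3.2.** *For every $\kappa\ge0$ and $\pi\in[0,1)$, there are $(\eta,a)\in\mathcal P$ with $\eta<a$ and $\gamma\in(0,1]$ such that*
$$\kappa=\gamma\hat\kappa,\qquad1-\pi=\gamma(1-\hat\pi),\qquad(1-\gamma)(w_0-w_1)=0 .\tag{3.2}$$
*They can be chosen as Borel functions of $(\kappa,\pi)$, and they satisfy*
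$$\gamma(a\hat\kappa+w_0-\hat\pi w_1)\ge\Lambda(\kappa,\pi).\tag{3.3}$$

## 4. Duality Theorem and Optimal Strategy

Define
$$Y^0_t:=e^{(\rho-\xi)t-\lambda^\top W_t},\qquad L_t:=\log\sup_{t'\le t}Y^0_{t'},\qquad R_t:=e^{-L_t}Y_t^0 .$$
Then $dR_t=\rho R_t\,dt-R_t\lambda^\top dW_t-dL_t$, so $R$ is a dual process reflected at one.

A *schedule* consists of Borel maps $s\mapsto(\eta_s,a_s,\gamma_s)\in\mathcal P\times[0,1]$, with $\eta_s<a_s$, and $(s,u)\mapsto\beta_s(u)\in(0,\infty]$, for $s,u\ge0$. We call $s$ the *rank*. A subscript $s$ marks quantities computed from $(\eta_s,a_s)$. Put
$$q^\circ(s):=\int_0^s\gamma_z\hat\kappa_z\,dz,\qquad q_s^\circ(u):=\int_0^um(\beta_s(z))\,dz,\qquad\pi_s:=1-\gamma_s(1-\hat\pi_s).$$
We require these integrals to be finite, and also
$$\int_0^\infty e^{-s}\Big[q^\circ(s)+\pi_s\int_0^\infty e^{-u}q_s^\circ(u)\,du\Big]ds<\infty.$$

The associated *moving-price strategy* has three stages. In each stage $c=I(Y)$. The portfolio is $\theta=\theta^Z+(\sigma\sigma^\top)^{-1}\mu\,m_{\eta_s}(Y)$ in the first stage, and $m$ replaces $m_{\eta_s}$ afterwards.

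1. **Work.** Let $u(s):=\int_0^s\gamma_z\chi_z\,dz$. The current rank is $s=\inf\{z:u(z)>L_t\}$, and $Y_t=a_sR_t$. Draw an $\mathcal F_0$-measurable $\mathsf e\in(0,\infty]$ with hazard rate $1-\gamma_s$. Retire when $Y$ reaches $\eta_s$. If $\mathsf e<\infty$ and $L$ passes $u(\mathsf e)$ before that, retire at that moment, with rank $\mathsf e$. Freeze the rank $s$ at retirement.

2. **Spend the surplus.** After retirement at the threshold, let $Y_t=\eta_sY_t^0/Y_\tau^0$ until the time $\tau'$ at which $Y$ reaches $b_s$. After retirement by the lottery, let $\tau'=\tau$.

3. **Incur further losses.** At $\tau'$, restart $(R,L)$ from $(1,0)$ and put $Y=\beta_s(L)R$.

**Lemma 4.1.** *A moving-price strategy is admissible, and*
$$(D^{\rm w},D^{\rm r})\ \overset{\rm law}=\ \big(q^\circ(E),\ 1_{\mathsf B}\,q^\circ_E(E')\big).$$
*Here $E$ and $E'$ are standard exponential, $\mathbb P(\mathsf B\mid E)=\pi_E$, and $E'$ is independent of $(E,\mathsf B)$. Moreover,*
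$$J=\int_0^\infty e^{-s}\Big[\gamma_s(a\hat\kappa+w_0-\hat\pi w_1)_s+\pi_s\int_0^\infty e^{-u}\,\Gamma\big(m(\beta_s(u))\big)du\Big]ds.\tag{4.1}$$

For a law $\nu$ on $\mathbb R_+$, let $S_\nu(k):=\nu((k,\infty))$ and let $f_\nu$ be the density of its absolutely continuous part. Its *Mills ratio*, or reciprocal hazard rate, is $\kappa_\nu:=S_\nu/f_\nu$. We set $\kappa_\nu=0$ on $\{f_\nu=0\}$ and on a Lebesgue-null set carrying the singular part of $\nu$. Thus $\kappa_\nu\,\nu$ is the $\nu$-absolutely continuous part of $S_\nu(k)\,dk$.

For $\Pi(dk,dj)\in\mathcal M$, let $\nu$ be its first marginal and put $\pi(k):=\Pi(j>0\mid k)$. Let $\nu_k$ be the law of $j$ given $k$ and $j>0$. Taking jointly measurable versions, define
$$\boxed{\ \mathcal J(\Pi):=\int\Lambda\big(\kappa_\nu(k),\pi(k)\big)\,\nu(dk)+\int_{\{j>0\}}\Gamma\big(\kappa_{\nu_k}(j)\big)\,\Pi(dk,dj).\ }\tag{4.2}$$
The integrands have affine majorants, and $\int\kappa_\nu\,d\nu$ is at most the mean of $\nu$. Hence $\mathcal J(\Pi)\in[-\infty,\infty)$.

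Call $\Pi$ *gapless* if both of the following hold:

- $f_\nu>0$ and $\pi<1$ Lebesgue-a.e. on $\{S_\nu>0\}$;
- for $\pi\nu$-a.e. $k$, we have $f_{\nu_k}>0$ Lebesgue-a.e. on $\{S_{\nu_k}>0\}$.

Atoms, singular parts and bounded supports are allowed.

**Theorem 4.2 (Duality Theorem).** *In the model of Section 2, let $\Pi\in\mathcal M$.*

*(i) Every strategy with $(D^{\rm w},D^{\rm r})\sim\Pi$ satisfies $J\le\mathcal J(\Pi)$.*

*(ii) Some moving-price strategy satisfies $J\ge\mathcal J(\Pi)$ and $\operatorname{Law}(D^{\rm w},D^{\rm r})\preceq\Pi$. If $\Pi$ is gapless, its law is exactly $\Pi$, and therefore*
$$\max\{J:\ (D^{\rm w},D^{\rm r})\sim\Pi\}=\mathcal J(\Pi).$$

The schedule in (ii) is read off from $\Pi$. Let $q_\nu(s):=\inf\{k\ge0:S_\nu(k)\le e^{-s}\}$. At rank $s$, put $k=q_\nu(s)$. Solve (3.2) for $(\kappa_\nu(k),\pi(k))$, and define the post-retirement price by
$$m(\beta_s(u))=\kappa_{\nu_k}(q_{\nu_k}(u)).\tag{4.3}$$
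Where $\pi(k)=1$, take $\gamma_s=0$ and any fixed point of $\mathcal P$ with $\eta<a$.

**Theorem 4.3.** *In the model of Section 2, for every penalty $\mathcal R$ and every $x\in\mathbb R$,*
$$v(x)=\sup_{\Pi\in\mathcal M}\big\{\mathcal J(\Pi)-\mathcal R(\Pi\circ\psi_x^{-1})\big\}.\tag{4.4}$$
*For each admissible strategy, some moving-price strategy is at least as good for all penalties and all $x$ simultaneously.*

*Suppose also that $\mathcal R$ is lower semicontinuous under weak convergence and that $\mathcal R\ge\delta\,\mathbb E[A^{\rm w}+A^{\rm r}]-C$ for some constants $\delta>0$ and $C$. Then $v(x)<\infty$ and some moving-price strategy is optimal in (2.2).*

The last conditions hold, for example, for the expected shortfall of $\alpha A^{\rm w}+\beta A^{\rm r}$ with $\alpha,\beta>0$, and for its mean plus its value-at-risk (lower quantile). They are preserved by adding any family of constraints $\mathbb P(A_\zeta>k)\le\varepsilon_k$.

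## 5. Explicit Examples

### 5.1. Example with Distorted Pre-Retirement Risk

Take $x=0$ and
$$\mathcal R=\int_0^\infty g\big(\mathbb P(A^{\rm w}>k)\big)\,dk+\beta\,\mathbb EA^{\rm r}.$$
Here $g$ is nondecreasing and $\delta p\le g(p)\le a_0p$ on $[0,1]$, where $0<\delta\le a_0<\beta$ and $m(a_0)\ge\bar r$.

**Corollary 5.1.** *For each $a\in(0,a_0]$, the equation $B(\eta,a)=M(\beta)$ has a unique root $\eta(a)\in(0,a\wedge\hat y]$, and $\eta(\cdot)$ is strictly increasing. The schedule*
$$a_s=e^sg(e^{-s}),\qquad\eta_s=\eta(a_s),\qquad\gamma_s=1,\qquad\beta_s\equiv\beta$$
*is optimal, and $v(0)=\int_0^\infty e^{-s}N_{\eta_s}(a_s)\,ds$. The investor retires, without randomizing, when her surplus reaches $M(\eta_s)-M(\beta)$.*

For linear $g$, this threshold is constant. For concave $g$, it is nonincreasing in the rank, so past losses lower the surplus she requires. For a mean plus value-at-risk penalty within the above bounds, $g(p)=\alpha p+\alpha'1_{\{p>\varepsilon\}}$. The threshold then falls until the value-at-risk level is breached, and jumps upward at the breach.

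### 5.2. Example with Logarithmic Utility in a General Market

In this subsection there is no wage. Prices $P$ are any continuous semimartingale, and $Q=\int\vartheta\,dP-\int c\,dt$. The market may be incomplete. We assume a numéraire portfolio $1/H=1+\int\hat\vartheta\,dP>0$, meaning that $H(1+\int\vartheta\,dP)$ is a local martingale for every $P$-integrable $\vartheta$ (see Karatzas and Kardaras 2007).

The lifetime $\zeta$ is independent of $\mathcal F_\infty$, with any density $p_\zeta>0$ on $\mathbb R_+$. The consumption and wealth of the logarithmic Merton investor with unit capital are
$$c^M_t:=p_\zeta(t)/H_t,\qquad\mathsf M_t:=\mathbb P(\zeta>t)/H_t.$$
We measure utility by $\mathcal E:=\mathbb E\log(c_\zeta/c_\zeta^M)$. In the model of Section 2 with $\tau=0$ and $U=\log$, this is $\rho J$ plus a constant. Let $\operatorname{Ent}(\nu):=-\int f_\nu\log f_\nu$ if $\nu$ is absolutely continuous, and $-\infty$ otherwise.

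**Theorem 5.2.** *In this market, let $\nu$ be a law on $\mathbb R_+$ with finite mean.*

*(i) Every strategy with $D_\zeta\sim\nu$ satisfies $\mathcal E\le\operatorname{Ent}(\nu)$.*

*(ii) Suppose $\nu$ has a density bounded away from zero on each $[0,k]$ with $S_\nu(k)>0$. Then equality is attained, with*
$$D_t=S_\nu^{-1}\big(\min_{t'\le t}\mathsf M_{t'}\big),\qquad c_t=c_t^M/f_\nu(D_t).$$

*(iii) Let $\mathcal R$ be any $(-\infty,\infty]$-valued functional of the law of $D_\zeta$ that is nondecreasing in stochastic order. The supremum of $\mathcal E-\mathcal R$ over admissible strategies equals $\sup_\nu\{\operatorname{Ent}(\nu)-\mathcal R(\nu)\}$, taken over laws with finite mean.*

For instance, let $x\ge0$ and use the penalty $\mathbb E\Phi(A_\zeta)$, where $\Phi$ is finite, nondecreasing, zero at zero and of at least linear growth. By Gibbs' inequality, the optimal density of $D_\zeta$ is proportional to $e^{-\Phi((k-x)^+)}$, and the value is
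$$\log\Big(x+\int_0^\infty e^{-\Phi(k)}dk\Big).$$
In every such market, permission to fall short under the penalty $\Phi$ is therefore worth exactly $\int_0^\infty e^{-\Phi}$ units of initial capital.

## 6. Conclusion

The law of the largest loss determines the best attainable utility through its hazard rates. This reduces the consumption and retirement problem under any monotone law-invariant penalty to a deterministic one, and the two prices of the linear model become level-dependent multipliers.

We have not treated benchmarks with positive excess drift or wages tied to the benchmark, both of which Bo, Huang and Zhang (2026) allow under the linear penalty. In those cases the benchmark level at each record time is an additional state variable, and our argument does not give a formula in terms of the shortfall law alone.

## Electronic Companion: Proofs

Differentiating $y^nN$ and $y^nN_\eta$ gives
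$$\rho N=\tilde U+\xi ym,\qquad\rho N_\eta=\tilde U+ry-\ell+\xi ym_\eta .\tag{EC.1}$$
A second differentiation gives
$$I=(\rho+\xi)m+\xi ym',\qquad I-r=(\rho+\xi)m_\eta+\xi ym_\eta' .\tag{EC.2}$$
Since $I$ decreases, and both $y^{n+1}m$ and $y^{n+1}(m_\eta+\bar r)$ increase, we also have
$$\frac{I(y)}{\rho+\xi}\le m(y)\le m_\eta(y)+\bar r\le\big(m_\eta(a)+\bar r\big)(a/y)^{n+1},\qquad y\le a.\tag{EC.3}$$

**Proof of Lemma 3.1.** The parametrizations give $G_i'=y$ and $G_1''=-y/m(y)$, as well as $G_0''=-y/m_\eta(y)$ on $(0,x_B)$. Values and slopes agree at $x_B$. By (EC.1), $\mathcal HG_1=0$, and $\mathcal HG_0+rG_0'-\ell=0$ on $(0,x_B)$. Beyond $x_B$ the latter expression equals $ry-\ell\le0$.

It remains to compare $G_0$ and $G_1$. Put $\Delta(y):=\int_\eta^y(m_\eta-m)\,dz/z$. The function $G_0$ has slope $y$ at the point $M(y)-M(b)-\Delta(y)$. At that point, $G_1'-G_0'$ therefore has the sign of $\Delta(y)$.

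Because $m_\eta-m$ decreases, $\Delta$ changes sign at most once, from positive to negative. Hence $G_0-G_1$ is first nondecreasing and then nonincreasing on $[0,x_B]$. Its endpoint values are $w_0-w_1$ and $0$, so $G_0\ge G_1$ on $\mathcal P^\circ$.

If $b>a$, then $\Delta(a)=M(a)-M(b)>0$. Thus $\Delta>0$ on $(\eta,a]$ and $w_0>w_1$. If $\eta=\hat y$, then $\Delta\le0$ and $w_0\le w_1$. $\square$

**Proof of Lemma 3.2.** *Step 1: the shape of $\mathcal D$.* Direct differentiation gives
$$\partial_aB=-\frac{m_\eta(a)}a,\qquad\partial_\eta B=\frac{(\ell-r\eta)(1+nh^{n+1})}{\xi(n+1)\eta^2}.\tag{EC.4}$$
In particular, $B(\eta,a)\to-\infty$ as $\eta\downarrow0$ for each fixed $a$.

The function $B(\eta,a^*(\eta))=\min_{a\ge\eta}B(\eta,a)$ is continuous and strictly increasing in $\eta$, and tends to $-\infty$ at zero. It is positive at $\hat y$, because $m_{\hat y}\le m$ on $[\hat y,\infty)$. Let $\eta_1\in(0,\hat y)$ be its zero.

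It follows that $\mathcal D=\{0<\eta\le\hat y,\ \eta\le a\le\bar a(\eta)\}$ for a continuous function $\bar a(\eta)>\eta$. On $[\eta_1,\hat y]$ we have $\bar a=a^*$. On $(0,\eta_1]$ we have $B(\eta,\bar a(\eta))=0$. The limit above shows that $\bar a(0+)=0$.

*Step 2: small thresholds.* Put $\bar\kappa:=\kappa/(1-\pi)$, and define the real continuous functions
$$F_1:=\hat\kappa-\bar\kappa(1-\hat\pi),\qquad F_2:=\min\{\pi-\hat\pi,\ w_0-w_1\}\qquad\text{on }\mathcal D.$$
We claim that
$$1-\hat\pi\le\chi\Big[2(n+1)+\frac{4(m_\eta(a)+\bar r)}{m(2\eta)}\Big].\tag{EC.5}$$
For $h\le1/2$, this holds because $\chi\ge1/(2n+2)$. For $h>1/2$, we start from
$$(1+nh^{n+1})(1-\hat\pi)\le1-h^{n+1}+(n+1)h^n(1-\eta/b).$$
Since $x_B=\int_\eta^bm\,dz/z\ge m(2\eta)\log\min\{b/\eta,2\}$, the bound (EC.3) gives
$$\tfrac12m(2\eta)(1-\eta/b)\le x_B\le\big(m_\eta(a)+\bar r\big)\frac{h^{-n-1}-1}{n+1}.$$
These two displays prove (EC.5).

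As $\eta\downarrow0$, we have $m(2\eta)\to\infty$ and $m_\eta(a)\ge m(\bar a(\eta))-\bar r\to\infty$. So there is $\eta_0<\eta_1$ with $F_1\ge0$ on $\mathcal D\cap\{\eta=\eta_0\}$.

*Step 3: a common zero.* The set $\mathcal D\cap\{\eta\ge\eta_0\}$ is homeomorphic to a square whose consecutive sides are the following arcs.

| Arc | Property | Sign |
|---|---|---|
| $\{a=\eta\}\cup\{\eta=\hat y\}$ | $\hat\pi=1$ or $w_0\le w_1$ | $F_2\le0$ |
| $\{a=\bar a,\ \eta\ge\eta_1\}$ | $\hat\kappa=0$ | $F_1\le0$ |
| $\{a=\bar a,\ \eta\le\eta_1\}$ | $b=\infty$, $\hat\pi=0$, $w_0>w_1$ | $F_2\ge0$ |
| $\{\eta=\eta_0\}$ | Step 2 | $F_1\ge0$ |

Each function has opposite weak signs on one pair of opposite sides. The Poincaré–Miranda theorem therefore gives a point with $F_1=F_2=0$. There $\hat\pi\le\pi<1$ and $w_0\ge w_1$, and $\gamma:=(1-\pi)/(1-\hat\pi)$ satisfies (3.2).

The set of common zeros, with $(\kappa,\pi)$ as parameter, is Borel and has nonempty $\sigma$-compact sections. Such a set has a Borel selection (Kechris 1995, Theorem 18.18).

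By (3.2), the left side of (3.3) equals $a\kappa+w_0-\pi w_1$. This proves (3.3) when $b<\infty$. If $b=\infty$, then $w_0>w_1$, so $\gamma=1$ and $\pi=0$. As $a'\uparrow a$, the points $(\eta,a')$ eventually lie in $\mathcal P^\circ$ by Lemma 3.1(i). Passing to the limit gives (3.3). $\square$

The upper bound comes from localizing utility by the level of the loss. Let $T_k:=\inf\{t:D_t>k\}$ and $\tau_+:=\inf\{t\ge\tau:D_t>D_\tau\}$. Then $D^{\rm w}=D_{\tau_+\wedge\zeta}$ and $\{D^{\rm r}>0\}=\{\tau_+<\zeta\}$. Define
$$\mathsf U^{\rm w}(O):=\mathbb E\int_0^{\tau_+}e^{-\rho t}U_t1_O(D_t)\,dt,\qquad\mathsf U^{\rm r}(O'):=\mathbb E\int_{\tau_+}^\infty e^{-\rho t}U_t1_{O'}(D_\tau,D_t-D_\tau)\,dt .$$
For $\Pi\in\mathcal M$, write $\Pi^+:=1_{\{j>0\}}\Pi$ and $\Sigma(dk,dj):=\Pi(dk\times(j,\infty))\,dj$.

**Lemma EC.1.** *Every admissible strategy satisfies $\mathbb E\int_0^\infty e^{-\rho t}U_t^+dt<\infty$. If $J>-\infty$ and $(D^{\rm w},D^{\rm r})\sim\Pi$, then, as finite signed measures,*
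$$\begin{aligned}\mathsf U^{\rm w}&\le aS_\nu\,dk+(w_0-\pi w_1)\,\nu&&\text{for all }(\eta,a)\in\mathcal P^\circ,\\ \mathsf U^{\rm r}&\le b\,\Sigma+N(b)\,\Pi^+&&\text{for all }b\in(0,\infty).\end{aligned}\tag{EC.6}$$

*Proof.* Suppose first that $\mathbb E\int e^{-\rho t}U_t^-dt<\infty$. For $(\eta,a)\in\mathcal P^\circ$, put
$$\Xi_t:=e^{-\rho t}\big[G_0(X_t)1_{\{t<\tau\}}+G_1(X_t)1_{\{t\ge\tau\}}\big]+\int_0^te^{-\rho t'}\big[U_{t'}dt'-(a1_{\{t'\le\tau\}}+b1_{\{t'>\tau\}})\,dD_{t'}\big].$$
Replace $X$ by $X+\varepsilon$, so that the derivatives $G_i'$ are locally Lipschitz, and apply Itô's formula with (2.1). Lemma 3.1 shows that the drift, the $dD$ terms and the jump at $\tau$ are nonpositive. The process is bounded below by an integrable variable, because $\mathbb E\int e^{-\rho t}dD_t=\mathbb ED_\zeta$.

Letting $\varepsilon\downarrow0$, we find that $\Xi$ is a supermartingale on $[0,\infty]$ with $\Xi_0\le w_0$. In particular $U_t^+$ is integrable. For a general admissible strategy, apply this conclusion to the consumption $c+1$, which raises $D_t$ by at most $t$. This proves the first assertion.

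Now let $J>-\infty$. When $T_k\wedge\tau_+$ is finite, $X=0$ at that time. The investor is then working on $\{T_k<\tau_+\}$ and retired on $\{\tau_+\le T_k\}$. Moreover,
$$\mathbb E[e^{-\rho T_k};T_k<\tau_+]=S_\nu(k),\qquad\mathbb E[e^{-\rho\tau_+};\tau_+\le T_k]=(\pi\nu)([0,k]).$$
For $k'<k$, apply optional sampling between $T_{k'}\wedge\tau_+$ and $T_k\wedge\tau_+$. Discarding the nonnegative limit of the first term of $\Xi$ at infinity gives
$$\mathsf U^{\rm w}((k',k])-w_0\,\nu((k',k])+w_1(\pi\nu)((k',k])\le a\int_{k'}^kS_\nu .$$
Starting from time zero gives the same inequality for $[0,k]$. This proves the first line of (EC.6).

For every $b\in(0,\infty)$, the function $G_1$ satisfies $\mathcal HG_1=0$ and so gives a supermartingale after $\tau$. Sample it between $T_{D_\tau+j'}$ and $T_{D_\tau+j}$ on the event $\{\tau<\infty,\ D_\tau\in O\}$. This yields the second line on each rectangle $O\times(j',j]$ with $j'\ge0$. All three measures in that line vanish on $\{j=0\}$, so it holds everywhere. $\square$

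**Lemma EC.2.** *If two finite signed measures satisfy (EC.6) for some $\Pi\in\mathcal M$, their total masses sum to at most $\mathcal J(\Pi)$.*

*Proof.* Take Lebesgue decompositions with respect to $\nu$. The singular part of $\mathsf U^{\rm w}$ is at most $a$ times that of $S_\nu dk$. Letting $\eta=a\downarrow0$ shows that it is nonpositive.

The density of the remaining part is $\nu$-a.e. at most $a\kappa_\nu+w_0-\pi w_1$, simultaneously over a countable dense subset of $\mathcal P^\circ$. By continuity, it is at most $\Lambda(\kappa_\nu,\pi)$.

The same argument applies to $\mathsf U^{\rm r}$, because the $\Pi^+$-absolutely continuous part of $\Sigma$ has density $\kappa_{\nu_k}(j)$. $\square$

**Proof of Lemma 4.1.** The process $-\log R$ is a reflected Brownian motion with drift. We use the following standard facts (Bertoin 1996, Chapter IV; Revuz and Yor 1999, Chapter XII). When $R$ is killed at $\zeta$, its excursions from one, indexed by $L$, form a Poisson point process stopped at the first killed excursion. Its characteristic measure $\mathbf n$ satisfies $\mathbf n(\text{length}>t)\le Ct^{-1/2}$, and $R$ spends no time at one.

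*Step 1: excursion rates.* Fix $h\in(0,1)$ and stop each excursion when it reaches $h$. Let $\iota_h$ be the rate of excursions that reach $h$ alive. Let $\iota$ be the rate of those that reach $h$ or are killed. Write $\mathcal L\Phi:=\xi y^2\Phi''+\rho y\Phi'-\rho\Phi$.

For $\Phi\in C^2[h,1]$, apply Itô's formula and the compensation formula until $R$ first reaches $h$ or is killed. Dividing by the expected local time gives
$$\mathbf n\Big[-\int\mathcal L\Phi(R_t)\,dt\Big]+\iota_h\Phi(h)-\iota\,\Phi(1)=-\Phi'(1).\tag{EC.7}$$
Both $y$ and $y^{-n}$ solve $\mathcal L\Phi=0$. Substituting them gives
$$\iota=\frac1\chi,\qquad\iota_h=\frac{(n+1)h^n}{1-h^{n+1}}.$$

*Step 2: ranks.* When indexed by rank, the excursions in stage 1 have intensity $\gamma_s\chi_s\,ds\otimes\mathbf n$. Killing, the threshold and the lottery together end this stage at rate
$$\gamma_s\chi_s\cdot\chi_s^{-1}+(1-\gamma_s)=1.$$
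The terminal rank $E$ is therefore standard exponential. Since $\zeta$ is independent and unbounded, the rank reached by $t\wedge\tau$ is a.s. finite for every $t$. Thus the strategy is well defined.

In stage 2, $Y$ reaches $b_s$ before $\zeta$ with probability $\eta_s/b_s$. Hence $\mathsf B:=\{\tau'<\zeta\}$ satisfies
$$\mathbb P(\mathsf B\mid E=s)=\gamma_s\chi_s\iota_{h_s}\eta_s/b_s+1-\gamma_s=\pi_s.$$
On $\mathsf B$, the restarted local time at $\zeta$ is an independent standard exponential variable $E'$, because $Y^0$ reaches $e^u$ before $\zeta$ with probability $e^{-u}$.

*Step 3: an Itô formula for measurable schedules.* Let $F(u,y)$ be Borel in $u\in[0,u_0]$ and $C^2$ in $y\in(0,1]$, with $F(u,1)=0$. Suppose that $\|F(u,\cdot)\|_{C^2[\varepsilon,1]}$ is integrable in $u$ for every $\varepsilon>0$. We claim that, until $L$ passes $u_0$,
$$F(L_t,R_t)=\int_0^tF_y(L,R)\,dR+\frac12\int_0^tF_{yy}(L,R)\,d\langle R\rangle.\tag{EC.8}$$
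If $F$ is a step function of $u$, this is Itô's formula on successive intervals, since $F$ vanishes at their endpoints. Also, for any Borel $\phi\ge0$, the compensation formula and the length bound give
$$\mathbb E\Big[1\wedge\int_0^\zeta\phi(L_t)^21_{\{L_t\le u_0\}}dt\Big]\le\int_0^{u_0}\mathbf n\big[1\wedge(\phi(u)^2\,\text{length})\big]du\le2C\int_0^{u_0}\phi .\tag{EC.9}$$
In particular, the time integral is a.s. finite when $\phi$ is integrable.

Stop when $R$ reaches $\varepsilon$, and approximate $F$ by step functions in $L^1([0,u_0];C^2[\varepsilon,1])$. By (EC.9), the $dW$ and $dt$ integrals in (EC.8) converge in probability. The $dL$ integral converges by $L^1$ convergence. The left side converges in probability for fixed $t>0$, because $L_t$ has a density.

So (EC.8) holds a.s. at all rational times. Continuity extends it to each closed excursion interval. Every remaining time is a limit of excursion endpoints, and both sides vanish there. This proves the claim.

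*Step 4: financing.* In stage 1, take $F(u,y):=\int_{a_sy}^{a_s}m_{\eta_s}(z)\,dz/z$, where $s$ is the rank at local time $u$. Put $\phi(u):=m_{\eta_s}(a_s)+\bar r$. By (EC.2) and (EC.3), the norm of $F(u,\cdot)$ in $C^2[\varepsilon,1]$ is at most $C_\varepsilon\phi(u)$. The same bound holds for $c$ and $|\vartheta|$ while $R\ge\varepsilon$. Furthermore,
$$\int_0^{u(s)}\phi=q^\circ(s)+\bar r\,u(s)<\infty.$$
Thus (EC.9) shows that $c+|\vartheta|^2$ is locally integrable. Now (EC.8) and (EC.2) give, with $s$ the current rank,
$$F(L_t,R_t)=\int_0^t\vartheta^\top(dW+\lambda\,dt')+\int_0^t(r-c)\,dt'+q^\circ(s).$$
The left side is nonnegative. The last term is continuous and nondecreasing in $t$, and increases only when the left side is zero. Skorokhod's lemma therefore identifies $X=F(L,R)$ and $D=q^\circ(s)$.

The same computation gives $X=M(Y)-M(b_s)$ in stage 2, with $D$ constant. The two expressions for $X$ match at $\tau$ by the definition of $b_s$. In stage 3, it gives $X=M(\beta_s(L)R)-M(\beta_s(L))$ and an additional loss $q_s^\circ(L)$. Together with Step 2, this proves the stated law and admissibility.

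*Step 5: utility.* By (EC.1) and (EC.2),
$$\mathcal LN=-U\circ I,\qquad\mathcal LN_\eta=\ell-U\circ I .$$
Also $y^nN(y)\to0$ as $y\downarrow0$, and $N(y)/y\to0$ as $y\to\infty$.

Apply Dynkin's formula on $[\varepsilon,b]$. The lower boundary is reached alive with probability at most $(\varepsilon/\eta)^n$. Letting $\varepsilon\downarrow0$, we find that stage 2 has expected utility $N(\eta)-(\eta/b)w_1$. This extends to $b=\infty$ by monotone convergence. Indeed, the positive part is integrable by Lemma EC.1, since this consumption plan loses at most $M(\eta)$.

Now apply (EC.7) to $\Phi(y)=N_\eta(ay)$. Since $N_\eta(\eta)=N(\eta)$, the expected utility per unit of local time in stage 1, including the ensuing stage 2, is
$$am_\eta(a)+\iota w_0-\iota_h(\eta/b)w_1=\chi^{-1}(a\hat\kappa+w_0-\hat\pi w_1).$$
For stage 3, take $\Phi(y)=N(\beta y)$ and let $h\downarrow0$. The rate is $\beta m(\beta)+N(\beta)=\Gamma(m(\beta))$. For $\beta=\infty$, the rate is $U(0)\,\mathbf n[\text{length}]=U(0)/\rho=\Gamma(0)$.

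The compensation formula now gives (4.1). It applies to the signed utility because the positive part is integrable by Lemma EC.1. $\square$

**Proof of Theorem 4.2.** Part (i) is trivial if $J=-\infty$. Otherwise it follows from Lemmas EC.1 and EC.2.

For (ii), recall that $q_\nu(E)\sim\nu$, and that $S_\nu(q_\nu(E))=e^{-E}$ a.s. off the atoms of $\nu$. Since $\kappa_\nu$ vanishes on atoms, every Borel set $O$ satisfies
$$\int_0^s(\kappa_\nu1_O)(q_\nu(z))\,dz=\operatorname{Leb}\big(O\cap\{f_\nu>0\}\cap[0,q_\nu(s)]\big).\tag{EC.10}$$

Use the schedule described at (4.3), and write $k=q_\nu(s)$. By (3.2), $\pi_s=\pi(k)$. Applying (EC.10) to $\nu$ with $O=\{\pi<1\}$, and to $\nu_k$ with $O=\mathbb R_+$, gives
$$q^\circ(s)\le q_\nu(s),\qquad q_s^\circ(u)\le q_{\nu_k}(u).$$
In particular, the schedule meets the integrability requirements.

Replacing $q^\circ$ and $q_s^\circ$ by these upper bounds turns the pair in Lemma 4.1 into a pair with law $\Pi$. This is the required ordered coupling. If $\Pi$ is gapless, (EC.10) shows that the two pairs are a.s. equal. Finally, (4.1), (3.3), (4.3) and $\Lambda(\kappa,1)=0$ give $J\ge\mathcal J(\Pi)$. $\square$

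**Proof of Theorem 4.3.** Formula (4.4) and the domination statement follow from Theorem 4.2 and the monotonicity of $\psi_x$ and $\mathcal R$.

For existence, we may assume $v(x)>-\infty$. Taking total masses in (EC.6) with $\eta=a=b\le\hat y$ gives
$$J\le N(a)+a\,\mathbb ED_\zeta.$$
Choose $a<\delta$ and use $D_\zeta\le A_\zeta+|x|$. Then $v(x)<\infty$, and a maximizing sequence has bounded utilities $J_i$ and laws $\Pi_i$ with bounded means.

Along a subsequence, $\Pi_i\to\Pi\in\mathcal M$ weakly and $\Pi_i^+$ converges weakly. The latter limit agrees with $\Pi$ on the open set $\{j>0\}$. It therefore equals $\Pi^++\hat\nu\otimes\delta_0$ for some finite measure $\hat\nu\ge0$.

By (EC.6), the positive parts of $\mathsf U_i^{\rm w}$ and $\mathsf U_i^{\rm r}$ have bounded mass. They are also tight. Indeed, their mass outside a compact set is at most $a\,\mathbb ED_\zeta$ plus $|N(a)|$ times a tail probability, and $a$ is arbitrarily small. Since $J_i$ is bounded, so are the negative parts.

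Pass to vague limits $\mathsf U^{\rm w}$ and $\mathsf U^{\rm r}$. By tightness of the positive parts, their total masses sum to at least $\limsup J_i$. The measures $S_{\nu_i}dk$ and $\Sigma_i$ converge vaguely to $S_\nu dk$ and $\Sigma$. Hence
$$\mathsf U^{\rm w}\le aS_\nu dk+(w_0-\pi w_1)\nu-w_1\hat\nu,\qquad\mathsf U^{\rm r}\le b\Sigma+N(b)(\Pi^++\hat\nu\otimes\delta_0).$$

Since $\Sigma$ does not charge $\{j=0\}$, the restriction of $\mathsf U^{\rm r}$ to that set is at most $N(b)\hat\nu$ for every finite $b$. Move this restriction from $\mathsf U^{\rm r}$ to $\mathsf U^{\rm w}$. Because $w_1=N(b)$, the resulting pair satisfies (EC.6) for $\Pi$.

Lemma EC.2 gives $\limsup J_i\le\mathcal J(\Pi)$. By lower semicontinuity of $\mathcal R$, the law $\Pi$ attains (4.4). The strategy of Theorem 4.2(ii) is then optimal. $\square$

**Proof of Corollary 5.1.** By (EC.4), $B(\cdot,a)$ increases strictly from $-\infty$ to $B(a\wedge\hat y,a)\ge M(a)>M(\beta)$. So the root exists, is unique, and is smaller than $a\wedge\hat y$.

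Since $m_\eta(a)>m(a)-\bar r\ge0$, we have $a<a^*(\eta)$ and $\partial_aB<0$. Thus $\eta(\cdot)$ is continuous and strictly increasing. By Lemma 3.1(i), $(\eta(a),a)\in\mathcal P^\circ$ with $b=\beta$. The proposed schedule has bounded $\hat\kappa_s$, so it meets the integrability requirements.

For any $\Pi\in\mathcal M$, substitute $k=q_\nu(s)$ in (4.2). Bound $\Lambda$ using the point $(\eta_s,a_s)$, and bound $\Gamma$ using $b=\beta$. The terms in $N(\beta)$ cancel, which leaves
$$\mathcal J(\Pi)\le\int_0^\infty e^{-s}N_{\eta_s}(a_s)\,ds+\int_0^\infty g(e^{-s})\,\kappa_\nu(q_\nu(s))\,ds+\beta\int j\,d\Pi .$$
As in (EC.10), the middle term equals $\int_{\{f_\nu>0\}}g(S_\nu(k))\,dk$. Hence $\mathcal J-\mathcal R$ is at most the first term.

By Lemma 4.1, the proposed strategy has penalty
$$\int_0^\infty e^{-s}\big[a_s\hat\kappa_s+\hat\pi_s\,\beta m(\beta)\big]ds.$$
Subtracting this from (4.1) gives exactly the first term. $\square$

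**Proof of Theorem 5.2.** (i) On $[0,T_k]$, the process $H(Q+k)+\int Hc\,dt$ is a nonnegative local martingale. For $k'<k$, optional sampling gives
$$\mathbb E\int_{T_{k'}}^{T_k}H_tc_t\,dt\le(k-k')\,\mathbb E[H_{T_{k'}};T_{k'}<\infty]\le k-k'.$$
Likewise $\mathbb E\int_0^{T_k}H_tc_t\,dt\le k$. With $\Theta:=c_\zeta/c_\zeta^M$, it follows that
$$\mathbb E[\Theta;D_\zeta\in O]=\mathbb E\int_0^\infty H_tc_t1_O(D_t)\,dt\le\operatorname{Leb}(O)$$
for every Borel set $O$. In particular, $\log^+\Theta\le\Theta e^{-D_\zeta}+D_\zeta$ is integrable.

If $\nu$ has a singular part, then $\Theta=0$ with positive probability and $\mathcal E=-\infty$. Otherwise $\mathbb E[\Theta\mid D_\zeta]\le1/f_\nu(D_\zeta)$, and the conditional Jensen inequality gives (i).

(ii) Let $\underline{\mathsf M}$ be the running minimum of $\mathsf M$, and let $T$ be the first time $\mathsf M$ reaches $p\in(0,1)$. Up to $T$, we have $H_t\le\mathbb P(\zeta>t)/p$. The stopped process $H$ is therefore a bounded martingale, and it tends to zero on $\{T=\infty\}$. Consequently
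$$\mathbb P(\underline{\mathsf M}_\zeta\le p)=\mathbb P(T\le\zeta)=p\,\mathbb E[H_T;T<\infty]=p .$$
Thus $\underline{\mathsf M}_\zeta$ is uniform.

Let $\phi>0$ be Borel and locally bounded on $(0,1]$. Multiply the Merton portfolio and consumption by $\phi(\underline{\mathsf M})$. This factor is constant on each excursion of $\mathsf M-\underline{\mathsf M}$ from zero, so the balayage formula (Revuz and Yor 1999, Theorem VI.4.2) gives
$$Q_t=\int_0^t\phi(\underline{\mathsf M})\,d\mathsf M=\phi(\underline{\mathsf M}_t)(\mathsf M_t-\underline{\mathsf M}_t)-\int_{\underline{\mathsf M}_t}^1\phi(p)\,dp .$$
By Skorokhod's lemma, $D_t=\int_{\underline{\mathsf M}_t}^1\phi$. Also $\mathcal E=\int_0^1\log\phi$. The choice $\phi(p)=1/f_\nu(q_\nu(-\log p))$ proves (ii).

(iii) Part (i) gives one inequality. For the other, take $\nu$ with $\operatorname{Ent}(\nu)>-\infty$, and use the truncations $\phi\wedge i$ of the last choice of $\phi$. By (EC.10), the resulting law of $D_\zeta$ is stochastically smaller than $\nu$. By monotone convergence, $\mathcal E$ increases to $\operatorname{Ent}(\nu)$ as $i\to\infty$. $\square$
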